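# Which Assumptions Save Annotations? Tight Bounds for Precision Curves Under Every Local Linear Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evaluating a ranked resource with $N$ items requires human annotation, and methods that economize on it rely on assumptions about the shape of the precision curve. We determine what such assumptions are worth. The task is to estimate precision at geometrically spaced ranks, to a fixed and sufficiently small error, with 95% confidence. An assumption is *local and linear* if it imposes one finite system of linear inequalities on every window of consecutive values, up to rounding. For every such assumption we find the optimal number of annotations, over all adaptive randomized algorithms, up to a factor independent of $N$. It is always $O(1)$, $\Theta(\log\log\log N)$, or $\Theta((\log N)^\rho\log\log N)$ with $\rho\in[0,1]$ rational. All of these rates occur, and an explicit formula selects the right one. We also show that a local convex assumption improves on the assumption-free rate only if it forces some fixed linear filter of the curve to be monotone.

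## 1 INTRODUCTION

Large automatically built resources come with confidence scores, but rarely with a precision-recall curve, because drawing one requires paying annotators. Sabharwal and Sedghi (2017) reduced this task to estimating precision at $\Theta(\log N)$ geometrically spaced ranks, which we call *checkpoints*. Sampling does so with $O(\log N\log\log N)$ annotations. Their algorithm PAULA needs $O(\log N)$ under a strong form of monotonicity.

That work leaves a basic question open: which beliefs about a ranking reduce the cost of evaluating it, and by how much? One evaluator may believe that precision decreases. Another may believe this only of a smoothed curve, and a third may believe that the decline flattens out. Each belief has so far needed its own algorithm and analysis.

We answer the question for every assumption given by finitely many linear inequalities on a sliding window of checkpoints (Theorem 1). Throughout, the assumption, the spacing of the checkpoints and a sufficiently small error $\epsilon$ are fixed while $N$ grows, and constants depend on them. Table 1 lists some cases. Each rate in it is attained by an explicit algorithm. The lower bounds hold against all algorithms that inspect individual items.

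| Assumption on the checkpoint values | Annotations |
|---|---|
| None | $\Theta(\log N\log\log N)$ |
| Each step rises by at most a fixed $\tau>0$ | $\Theta(\log N\log\log N)$ |
| Non-increasing after a moving average is applied twice | $\Theta((\log N)^{3/4}\log\log N)$ |
| Non-increasing after a moving average is applied once | $\Theta(\log\log N)$ |
| Non-increasing | $\Theta(\log\log N)$ |
| Non-increasing and convex | $\Theta(\log\log\log N)$ |
| Non-increasing, convex, third differences $\ge0$ | $O(1)$ |

Table 1: Some consequences of Theorem 1.

Two general conclusions follow. First, *monotonicity is the only source of savings*. A local convex assumption, linear or not, either leaves the assumption-free rate unchanged or makes a fixed linear filter of the curve monotone. In the second case it always saves a power of $\log N$ (Corollary 1). Second, *the possible rates have gaps*. For example, a local linear assumption whose cost is $(\log N)^{o(1)}$ has cost $O(\log\log N)$.

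The main idea is to treat the slack in each inequality as a budget that the curve must spend in order to change shape. The budget is bounded, and the amount spent in a region can be read from a few noisy values. An inequality may, however, be nearly blind to oscillations of some frequency, and then short bursts at that frequency are cheap to hide. The evaluator can search for them directly or audit the budget more accurately. The fractional exponents come from balancing these two costs.

### 1.1 RELATED WORK

The checkpoint reduction is due to Sabharwal and Sedghi (2017). Bennett and Carvalho (2010) use adaptive stratified sampling to estimate a single precision value.

The closest work is that of Sabharwal and Xue (2018), who show that about $\log\log N$ adaptive precision queries suffice for a monotone curve bounded away from zero. The upper bound in the "non-increasing" row of Table 1 is essentially their result combined with noisy binary search (Burnashev and Zigangirov, 1974; Karp and Kleinberg, 2007). Our Lemma 4 is a variant of that search. The lower bound in the first row is the familiar cost of reading many noisy bits (Feige et al., 1994). Our contribution is the classification that contains these cases.

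Simchowitz et al. (2018) study adaptive sampling under one shape constraint, convexity. Goldenshluger and Nemirovski (1997) denoise signals that nearly solve a linear differential equation, and Lemma 1 uses the same idea of local approximation by exact solutions. Juditsky and Nemirovski (2018) give near-optimal estimates over general convex sets for a fixed observation scheme, with risks obtained numerically.

In form, our result resembles the trichotomy of Aaronson et al. (2019) for the quantum query complexity of regular languages.

## 2 PRELIMINARIES

A ranked list has unknown labels $v_1,\dots,v_N\in\{0,1\}$ and **precision function** $p(r)=\frac1r\sum_{i\le r}v_i$. An annotation reveals one label.

Fix $\beta\in(1,2]$ and $\alpha\ge2/(\beta-1)$. The checkpoints are the ranks $g_t=\lceil\alpha\beta^t\rceil$ that do not exceed $N$. We index them by $t=0,\dots,n-1$, so $n=\Theta(\log N)$. Every list satisfies $|p(r)-p(g_t)|\le\beta-1$ for $g_t\le r<g_{t+1}$. The checkpoint values therefore describe the whole curve beyond $g_0$ to that resolution.

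### 2.1 LOCAL ASSUMPTIONS

**Definition 1.** *A **local convex assumption** of width $w\ge1$ is a closed convex set $P\subseteq[0,1]^{w+1}$. It is **linear** if $P$ is a polytope. A list satisfies $P$ if there is $\theta\in\mathbb R^n$ such that*
$$(\theta(t),\dots,\theta(t+w))\in P\quad(0\le t<n-w),\qquad |p(g_t)-\theta(t)|\le1/g_t\quad(0\le t<n).$$

The second condition allows each count of correct items to be rounded to an integer.

**Definition 2.** *The **cost** of $P$ is the least $q$ for which some adaptive randomized algorithm makes at most $q$ annotations and, on every list of length $N$ satisfying $P$, estimates all $p(g_t)$ simultaneously within $\epsilon$ with probability at least $0.95$.*

We always suppose that $P$ contains a constant window $(x,\dots,x)$. Otherwise no long list satisfies $P$, because the average of all windows of $\theta$ lies in $P$ and is within $O(1/n)$ of a constant window.

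A polynomial $A(z)=\sum_lA_lz^l$ acts on sequences by $(Au)(t)=\sum_lA_lu(t+l)$. Thus $z$ is the shift and $z-1$ takes differences. Intervals of positions consist of integers, and $a(I)=\sum_{t\in I}a(t)$.

The positive constants $C,c$ depend only on $P,\alpha,\beta$ and may change from line to line. Asymptotic bounds on numbers of annotations or positions may also depend on the accuracy. We take $n$ to be large.

### 2.2 POINT ESTIMATES

A uniformly random item among the top $g_t$ is correct with probability $p(g_t)$. By the inequality of Hoeffding (1963), $O(\gamma^{-2}\log(2/\delta))$ annotations estimate $p(g_t)$ within $\gamma$ with probability $1-\delta$. The same holds for a **short form**, meaning a linear combination of at most $C$ values with coefficients bounded by $C$. In particular, every assumption has cost $O(n\log n)$.

## 3 THE COST OF A LOCAL ASSUMPTION

### 3.1 ORDERS, SIGNS, AND FREQUENCIES

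Write a linear assumption, in any way, as finitely many inequalities $A_i\theta\ge b_i$ with nonzero real polynomials $A_i$ of degree at most $w$. The constant windows in $P$ form a segment. Let $\bar\theta$ be the level at its midpoint. An inequality is **tight** if it holds with equality for the constant sequence $\bar\theta$. From now on, $i$ ranges over the tight inequalities.

**Definition 3.** *Write $A_i=(z-1)^{j_i}Q_i$ with $Q_i(1)\ne0$. We call $j_i$ the **order** of the inequality and $\sigma_i=\operatorname{sign}Q_i(1)$ its **sign**. The assumption is **free** if it has no tight inequality, **rigid** if two tight inequalities have the same order and opposite signs, and **one-sided** otherwise.*

If the segment is a single point, two inequalities of order zero and opposite signs pin it down, so $P$ is rigid. Otherwise $0<\bar\theta<1$ and every $j_i\ge1$.

**Definition 4.** *Let $P$ be one-sided and $J=\max_ij_i$. For $|\omega|=1$, let $k_i(\omega)$ be the multiplicity of $\omega$ as a root of $A_i$. Put $\rho(j,k)=0$ for $k\le j$, and for $k>j$ put*
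$$\rho(j,k)=\begin{cases}\dfrac{k-j}{k}&\text{if }j<J,\\[2ex]\dfrac{k-J}{k-1+\frac1{2J+1}}&\text{if }j=J.\end{cases}$$
*The **exponent** of $P$ is*
$$\rho=\max_{|\omega|=1}\ \min_i\ \rho(j_i,k_i(\omega))\ \in[0,1).$$

### 3.2 THE CLASSIFICATION

**Theorem 1.** *Let $P$ be a local linear assumption containing a constant window. There is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$, the cost of $P$ as $N\to\infty$ is*

*(a) $\Theta(\log N\log\log N)$ if $P$ is free;*

*(b) $\Theta((\log N)^\rho\log\log N)$ if $P$ is one-sided and either $\rho>0$ or $J=1$;*

*(c) $\Theta(\log\log\log N)$ if $P$ is one-sided, $\rho=0$, $J\ge2$, and either all $\sigma_i$ agree or all $(-1)^{j_i}\sigma_i$ agree;*

*(d) $O(1)$ in all other cases.*

*The upper bounds hold for every fixed $\epsilon>0$.*

Section 4 gives the upper bounds and Section 5 the lower bounds. The lemmas are proved in the Appendix.

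### 3.3 ONLY MONOTONICITY HELPS

**Corollary 1.** *Let $P$ be a local convex assumption of width $w$. If a constant window lies in the interior of $P$, the cost is $\Theta(\log N\log\log N)$ for all sufficiently small fixed $\epsilon$. Otherwise there is a nonzero polynomial $Q$ of degree at most $w$ such that $Q\theta$ is non-decreasing whenever all windows of $\theta$ lie in $P$, and the cost is*
$$O\big((\log N)^{1-1/(3w-2)}\log\log N\big).$$

*Proof.* In the first case $P$ contains a small cube centered at a constant window. That cube is a free assumption, so Theorem 1(a) gives the lower bound.

In the second case, suppose first that $P$ has an interior. Separate it from the line of constant windows. This gives $A\ne0$ with $A(1)=0$ and $A\theta\ge0$, and we take $Q=A/(z-1)$. If $P$ has no interior, it lies in a hyperplane, so some $Q\theta$ is constant.

Now apply Theorem 1 to the weaker assumption $(z-1)Q\theta\ge0$, $0\le\theta\le1$. It has one tight inequality, whose roots other than $1$ have multiplicity $k\le w$. For $k>J$, the value $\rho(J,k)$ equals $1-1/(3k-2)$ if $J=1$ and is at most $1-1/(k-1)$ if $J\ge2$. ∎

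## 4 PRECISION WITH THE OPTIMAL NUMBER OF ANNOTATIONS

The algorithm covers the checkpoints by intervals, called *cells*, on which the curve spends little slack. It then interpolates on each cell from a bounded number of values.

### 4.1 SETUP

Section 2.2 handles free assumptions, so let $P$ be rigid or one-sided. Fix $\theta$ as in Definition 1 and put
$$u=\theta-\bar\theta,\qquad f_i=Q_iu,\qquad a_i=A_iu=(z-1)^{j_i}f_i\ \ge0.$$
These sequences are bounded by $C$. We call $a_i$ the **slack**. Let $\eta\in(0,1)$ be a constant, to be chosen in terms of $\epsilon$.

It suffices to estimate $u$ on $[0,n/2]$, since the other half is handled by reversing the sequence. Reversal replaces $A_i(z)$ by $z^wA_i(1/z)$. This preserves $j_i$ and $k_i(\omega)$ and replaces $\sigma_i$ by $(-1)^{j_i}\sigma_i$.

We dispose of rounding beforehand. Annotate everything up to a large constant checkpoint, discard the earlier positions, and re-index. The rounding error at position $t$ is then at most $\eta_0/(1+t)$, with $\eta_0$ as small as we wish. Below we request short forms in $u$ either to constant accuracy, or to accuracy at least $cd^{-1/2}$ at positions at least $d/2$ from both ends. Rounding thus uses at most half of each allowed error, and Section 2.2 applies to $u$.

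### 4.2 FITTING A CELL

A finite set $\Pi$ of pairs $(i,k)$ with $1\le k\le w$ is a **cover** if every $|\omega|=1$ has a pair $(i,k)\in\Pi$ with $k_i(\omega)\le k$. For an interval $I\subseteq[0,n/2]$, define
$$E(I)=\sum_{(i,k)\in\Pi}\ \sum_{x\in I}\min(|I|,x+1)^{k-1}\,a_i(x).\tag{1}$$
The contribution of each pair can only decrease when $I$ shrinks.

**Lemma 1.** *Let $\Pi$ be a cover. Every interval $I\subseteq[0,n/2]$ has at most $C$ **nodes**, chosen independently of $u$, such that estimates of $u$ within $\eta$ at the nodes yield an estimate within $C(\eta+E(I))$ on all of $I$.*

Call a cell **smooth** if it is a singleton or has $E(I)\le C\eta$.

For rigid $P$, number two conflicting inequalities $1$ and $2$ and use the cover $\Pi=\{(1,w)\}$. For one-sided $P$, use
$$\Pi=\{(i,k):\ j_i\le k\le w,\ \rho(j_i,k)\le\rho\},$$
which is a cover by Definition 4. If $\rho=0$, it consists of the pairs $(i,j_i)$.

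### 4.3 MEASURING SLACK

Individual slacks can be too small to estimate cheaply. Their sums are visible in differences taken over long steps.

**Lemma 2.** *Let $j=j_i\ge1$.*

*(a) Let $I=[t,t+r)$ with $t\ge jr$ and $t+jr+w<n$. There is a short form $\Lambda_i(I)$ with*
$$r^{j-1}a_i(I)\le\Lambda_i(I)\le r^{j-1}a_i([t-jr,t+jr)).$$
*In particular, $a_i(I)\le Cr^{1-j}$.*

*(b) For $jr+w<n$, the short form $B_i(r)=((z^r-1)^jf_i)(0)$ is non-decreasing in $r$. For $r<r'$ in this range,*
$$B_i(r')-B_i(r)\ge c\sum_{jr\le x<r'}(x+1)^{j-1}a_i(x).$$

Some slacks need no measurement, because another inequality already limits them.

**Lemma 3.** *Let $1\le t\le n/2$. If $P$ is rigid, then $a_1(t)\le Ce^{-ct}$. If $P$ is one-sided and $j_i<J$, then $a_i(t)\le Ct^{-j_i}$.*

Thus only slack of the highest order can concentrate, which explains the two cases in Definition 4.

### 4.4 FINDING THE CELLS

The first tool locates the places where a monotone sequence grows.

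**Lemma 4.** *Let $y_0\le\dots\le y_m$ lie in $[-C,C]$. Suppose a probe estimates any chosen $y_s$ within $\eta$ with probability at least $0.99$, whatever the past. With $O(\log(m+2))$ probes one can find a set $Z$ of $O(1)$ indices such that, with probability $0.999$, $y$ varies by at most $3\eta$ on every interval disjoint from $Z$.*

For one-sided $P$ we apply this to one of two sequences of short forms:
$$y_t=\sum_if_i(t),\quad0\le t\le n/2+1\qquad(J=1),\tag{2}$$
$$y_s=\sum_iB_i(2^s),\quad0\le s\le m=\lfloor\log_2(n/2J)\rfloor\qquad(J\ge2).\tag{3}$$
The first has increments $\sum_ia_i(t)\ge0$ and costs $O(\log n)$ annotations to search. The second is monotone by Lemma 2(b) and costs $O(\log\log n)$. For some sign patterns the second search is unnecessary.

**Lemma 5.** *Let $P$ be one-sided with $J\ge2$, and suppose both signs occur among the $(-1)^{j_i}\sigma_i$. There is $s_0$, independent of $n$ and $u$, such that the sequence (3) satisfies $y_{m-s_0}-y_{s_0}\le C\eta$.*

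The last tool trades accuracy in measuring slack against the number of cells. An **octave** is a nonempty interval $O_d=[d,2d)\cap[0,n/2]$ with $d$ a power of two.

**Lemma 6.** *Let $P$ be one-sided. With $O(d^\rho\log(2d^\rho/\delta))$ annotations one can split $O_d$ into $O(d^\rho)$ cells so that, with probability $1-\delta$, the following holds. On each cell that is not a singleton, every pair of $\Pi$ contributes at most $C\eta$ to (1), except possibly the pairs $(i,1)$ when $J=1$.*

### 4.5 THE ALGORITHM

**Algorithm 1** Cut and Fit on $[0,n/2]$

1. **If $P$ is rigid,** use singletons below a large constant $s$, and the single cell $[s,n/2]$.
2. **Otherwise, if $\rho>0$ or $J=1$,** start with the cells $\{0\}$ and $[1,n/2]$.
   - If $\rho>0$, split $[1,n/2]$ into octaves and split each by Lemma 6 with $\delta=1/n$.
   - If $J=1$, apply Lemma 4 to (2), and refine the cells by making every point of $Z\cup(Z-1)$ a singleton.
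3. **Otherwise,** choose a set $Z$ of indices of (3). Take the first and last $s_0$ indices if Lemma 5 applies, and use Lemma 4 if it does not.
   - For each maximal interval $[s,s']$ of indices disjoint from $Z$, use the cell $[J2^s,2^{s'})$ if it is nonempty.
   - Add $\{0\}$, and split every octave not yet fully covered by Lemma 6, with $\delta$ a small constant.
4. Estimate $u$ within $\eta$ at all singletons and nodes, and **output** the fits given by Lemma 1.

**Theorem 2 (Upper bounds).** *For every rigid or one-sided $P$ and every fixed $\epsilon>0$, Algorithm 1, applied to both halves with $\eta$ small enough, achieves the upper bound in Theorem 1.*

*Proof.* We check that all cells are smooth when the subroutines succeed.

In step 1, Lemma 3 gives $E([s,n/2])\le C\sum_{x\ge s}(x+1)^{w-1}e^{-cx}\le\eta$ for a large constant $s$. There are $O(1)$ cells.

In step 2 with $\rho>0$, summing over octaves gives $O(n^\rho)$ cells and $O(n^\rho\log n)$ annotations. Lemma 6 controls every pair except $(i,1)$ when $J=1$. If $\rho=0$, those are the only pairs. When $J=1$, a non-singleton cell $[s,s']$ has $[s,s'+1]$ disjoint from $Z$. The pairs $(i,1)$ therefore contribute $y_{s'+1}-y_s\le3\eta$ in total. This search adds $O(1)$ cells and $O(\log n)$ annotations.

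In step 3, Lemma 2(b) gives $E([J2^s,2^{s'}))\le C(y_{s'}-y_s)\le C\eta$. These cells cover all but $O(1)$ octaves. Each remaining octave needs $O(1)$ cells and annotations, since $\rho=0$. The total is $O(\log\log n)$, or $O(1)$ if Lemma 5 applies. In the one-sided part of case (d), Lemma 5 applies to both the sequence and its reversal.

Step 4 costs $O(1)$ when there are $O(1)$ cells, and $O(n^\rho\log n)$ otherwise. Its error is at most $C\eta$, which is below $\epsilon/2$ for small $\eta$. The failure probabilities can be made to sum to less than $0.05$. We stop if a failure makes the algorithm exceed its budget. ∎

## 5 MATCHING LOWER BOUNDS

Let $P$ be free or one-sided, so $0<\bar\theta<1$. Call $u$ **admissible** if $\|u\|_\infty\le c_0$ and $A_iu\ge0$ for all tight $i$, where $c_0$ is a small constant. Stratum $t$ consists of the ranks in $(g_{t-1},g_t]$, with $g_{-1}=0$.

**Lemma 7.** *If $c_0$ is small enough and $u$ is admissible, then $\theta=\bar\theta+u$ has all its windows in $P$. Moreover, the numbers*
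$$\mu_t=\frac{g_t\theta(t)-g_{t-1}\theta(t-1)}{g_t-g_{t-1}}$$
*lie in $[c,1-c]$ and are combinations of $\theta(t),\theta(t-1)$ with bounded coefficients. There is a list with exactly $\lfloor g_t\theta(t)\rfloor$ correct items among its top $g_t$ for every $t$, and this list satisfies $P$.*

The polynomial bounds use a perturbation that is large at one point and small in total energy. It combines a short burst of oscillation with a faint, wide correction that supplies the slack for the burst.

**Lemma 8.** *Let $P$ be one-sided with $\rho>0$, and put*
$$\ell=\lceil n^{1-\rho}\rceil,\qquad r=\lceil n^{1-\rho/(2J+1)}\rceil.$$
*There are sequences $u^0$ and $\zeta$, with $\zeta$ supported in $[-r,r]$, such that $\zeta(0)\ge c$, $\sum_t\zeta(t)^2\le C\ell$, and $u^0+\sum_{s\in S}\zeta(\cdot-s)$ is admissible whenever the points of $S$ are at least $3r$ apart.*

For free $P$ the same conclusion holds with $\ell=r=1$, $u^0=0$, and $\zeta$ equal to $c_0$ at zero and $0$ elsewhere.

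**Lemma 9.** *In either situation, the cost is $\Omega((n/\ell)\log n)$ for all sufficiently small $\epsilon$.*

**Theorem 3 (Lower bounds).** *The lower bounds in Theorem 1(a)–(c) hold.*

*Proof.* Lemma 9 gives (a), and (b) when $\rho>0$. The other cases follow by counting. Once its random bits are fixed, an algorithm with $q$ annotations has at most $2^q$ outputs. So if $M$ lists satisfying $P$ have checkpoint curves pairwise more than $2\epsilon$ apart, then $2^q\ge0.95M$.

Suppose $J=1$. All signs then equal some $\sigma$. For a large constant integer $L$, let
$$u^s(t)=\frac{\sigma c_0}{1+e^{-(t-s)/L}}.$$
Its differences have sign $\sigma$, and consecutive differences have ratio between $e^{-1/L}$ and $e^{1/L}$. Hence $A_iu^s=Q_i(z-1)u^s\ge0$ when $L$ is large. Take centers $s\in[n/2,n)$ spaced $L$ apart. Any two of these sequences differ by at least $c$ at either center, where rounding is negligible. Lemma 7 gives $M=\Omega(n)$, so $q=\Omega(\log n)$.

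Suppose next that all $(-1)^{j_i}\sigma_i$ equal $\sigma$. Let $u^L(t)=\sigma c_0e^{-t/L}$, where $L$ is a power of four in $[\sqrt n,n/2]$. Then $A_iu^L=A_i(e^{-1/L})\,u^L\ge0$. For $L<L'$, the two sequences differ by at least $c_0(e^{-1/4}-e^{-1})$ at $t=L$. Thus $M=\Omega(\log n)$ and $q=\Omega(\log\log n)$. If instead all $\sigma_i$ agree, use the reversed sequences. ∎

Theorems 2 and 3 together prove Theorem 1.

## 6 APPLICATIONS

### 6.1 SMOOTHED MONOTONICITY

Suppose the curve is non-increasing after a moving average of length $m\ge2$ is applied $k\ge1$ times. The only tight inequality has
$$A=(1-z)(1+z+\dots+z^{m-1})^k.$$
It has order one and roots of multiplicity $k$ at the other $m$-th roots of unity. Therefore
$$\rho=\frac{3k-3}{3k-2}.$$
One smoothing pass leaves the cost at $\Theta(\log\log N)$, while two passes raise it exponentially.

For $k=2$ the balance is easy to see. A burst of width $\ell$ needs slack $1/\ell$, which can be collected from a stretch of length $n/\ell$. Searching for such bursts costs about $n/\ell$ annotations. Auditing all $\ell$ stretches to accuracy $1/\ell$ costs about $\ell^3$. The two costs meet at $n^{3/4}$.

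### 6.2 OTHER SHAPES

A non-increasing convex curve has $A_1=1-z$ and $A_2=(z-1)^2$. Here $\rho=0$ and both $(-1)^{j_i}\sigma_i$ are positive, so case (c) applies. Adding $A_3=(z-1)^3$ breaks both sign patterns and gives case (d). The assumption $\theta(t+1)\le\theta(t)+\tau$ is free for every $\tau>0$.

Every rational in $(0,1)$ is an exponent. Write it as $1-j/k$, and take $A_1=(z-1)^j(z+1)^k$ and $A_2=(z-1)^{j+1}(z+1)^{k'}$, both with right-hand side zero. For large $k'$, Definition 4 gives $\rho=1-j/k$.

### 6.3 COMPARISON WITH STRATIFIED SAMPLING AND PAULA

The stratified sampling rate of Sabharwal and Sedghi (2017) is optimal when nothing is assumed. Their weak monotonicity assumption makes the checkpoint values non-increasing, so $O(\log\log N)$ annotations suffice under it. When precision is bounded away from zero, this gives their multiplicative guarantee too.

PAULA has the separate merits of being deterministic and non-adaptive. Its strong monotonicity assumption concerns short windows of individual items. Definition 1 does not cover that assumption, and our lower bounds do not apply under it.

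## 7 CONCLUSION

For a local linear assumption and a small fixed error, the growth of the annotation cost is determined by the tight inequalities: by their orders and signs, and by their roots on the unit circle. Among local convex assumptions, every asymptotic saving comes from the monotonicity of some filter of the curve.

The results are asymptotic in $N$, and we have not optimized the dependence on $\epsilon$ or on the assumption. Exact rates remain open for non-polyhedral assumptions and for assumptions that couple the curves of several systems.

## APPENDIX: PROOFS

### Proof of Lemma 1

*Separating frequencies.* Fix an index $i_0$ occurring in $\Pi$ and factor
$$A_{i_0}=V\prod_{\omega\in\Omega}(z-\omega)^{m_\omega},$$
where $\Omega$ lies on the unit circle and $V$ has no root there. For each $\omega\in\Omega$, choose $(i,k)\in\Pi$ with $k_i(\omega)\le k$, and write $A_i=(z-\omega)^{k_i(\omega)}R_\omega$.

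Since $R_\omega(\omega)\ne0$, the Chinese remainder theorem gives a multiple $U_\omega$ of $R_\omega$ that is $1$ modulo $(z-\omega)^{m_\omega}$ and $0$ modulo $(z-\omega')^{m_{\omega'}}$ for the other $\omega'\in\Omega$. Put $U_0=1-\sum_\omega U_\omega$. Then
$$u=U_0u+\sum_\omega U_\omega u,\qquad A_i\mid(z-\omega)^kU_\omega,\qquad A_{i_0}\mid VU_0.$$
Let $C_0$ exceed the degrees of all these polynomials. Make the last $C_0$ points of $I$ nodes, and call the rest $I'$. If $I'$ is empty, we are done.

*Approximating each part.* Let $b$ equal $(z-\omega)^kU_\omega u$ on $I'$ and zero elsewhere. By the first divisibility, $|b(x)|\le Ca_i([x,x+C_0])$ for $x\in I'$. Define
$$v(t)=(-\omega)^{-k}\sum_{x\ge t}\binom{x-t+k-1}{k-1}\omega^{t-x}b(x).$$
This is the power series of $(z-\omega)^{-k}$ applied to $b$, so $(z-\omega)^kv=b$. For $t\le x$ in $I'$ we have $x-t+1\le\min(|I|,x+1)$. Hence $|v|\le CE(I)$ on $I'$. The difference $U_\omega u-v$ solves a fixed homogeneous recurrence of order $k$ on $I'$.

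For $U_0u$, use $V$ in place of $(z-\omega)^k$. On the unit circle, $1/V$ has an absolutely summable Laurent series. Applying that series to the truncated right-hand side gives a particular solution bounded by $C\max_Ia_{i_0}\le CE(I)$.

Consequently, on $I'$, the sequence $u$ is within $CE(I)$ of a complex vector space that has dimension $D\le C$ and does not depend on $u$.

*Interpolating.* Choose $D$ further nodes that maximize the modulus of the evaluation determinant of a basis of this space. By Cramer's rule, the associated Lagrange functions are bounded by one on $I'$. Interpolating the estimates and taking real parts therefore has error at most $D\eta+(D+1)CE(I)$. ∎

### Proof of Lemma 2

Write $K_r=1+z+\dots+z^{r-1}$, so that $z^r-1=(z-1)K_r$.

(a) Let $\Lambda_i(I)$ be the value at $t-(j-1)r$ of
$$(z^{jr}-1)(z^r-1)^{j-1}f_i=K_{jr}K_r^{j-1}a_i.$$
The left side shows that it is a short form, hence bounded by $C$. The polynomial $K_{jr}K_r^{j-1}$ has degree below $(2j-1)r$ and coefficients in $[0,r^{j-1}]$. Its coefficients equal $r^{j-1}$ in degrees $(j-1)r,\dots,jr-1$. Both inequalities follow from $a_i\ge0$.

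(b) We have $B_i(r)=\sum_x\kappa_r(x)a_i(x)$, where $\kappa_r(x)$ counts the $j$-tuples in $[0,r)^j$ with sum $x$. This count is non-decreasing in $r$ and vanishes for $x\ge jr$. For $x<r$ it equals $\binom{x+j-1}{j-1}\ge c(x+1)^{j-1}$. ∎

### Proof of Lemma 3

We first record a consequence of positivity. Let $Q,Q'$ be fixed real polynomials with $Q(1),Q'(1)>0$, and let $0\le a,a'\le C$. For $\gamma\ge0$,
$$Qa+Q'a'\le\gamma\ \text{ on }[t-r,t+r]\quad\Longrightarrow\quad a(t)\le C(\gamma+e^{-cr}).\tag{4}$$
To see this, we may suppose $r$ exceeds both degrees. Multiply the hypothesis at $x$ by $e^{-c|x-t|}$ and sum. If $c$ is small, the coefficient of $a(x)$ in the sum is at least $\frac12Q(1)e^{-c|x-t|}$, and likewise for $a'$. The only exceptions are boundedly many points near $t\pm r$, whose coefficients have modulus at most $Ce^{-cr}$. Keeping the term $a(t)$ and dropping the other nonnegative terms proves (4).

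If $P$ is rigid, then $Q_1a_2-Q_2a_1=0$, and $Q_1(1)$ and $-Q_2(1)$ have the same sign. Apply (4) with $\gamma=0$ and $r=\lfloor t/2\rfloor$.

Now let $P$ be one-sided, and let $*$ index an inequality of order $J$. We may suppose $t$ is large. Put $r=\lfloor t/8J\rfloor$ and $W=[t-Jr,t+Jr]$. Lemma 2(a) gives $a_*(W)\le Cr^{1-J}$.

We claim that $|(z-1)^jf_*|\le Cr^{-j}$ on $W$ for $j=J-1,\dots,1$. The variation of this sequence on $W$ is at most $Cr^{-j}$, by the bound on $a_*(W)$ when $j=J-1$ and by downward induction otherwise. Also, $r^{-j}((z^r-1)^jf_*)(t)$ is a weighted average of its values on $W$ and has modulus at most $Cr^{-j}$. This proves the claim.

Hence $Q_*a_i=Q_i(z-1)^{j_i}f_*$ has modulus at most $Cr^{-j_i}$ within distance $r/2$ of $t$. Apply (4) with $Q=\sigma_*Q_*$ and $a'=0$. ∎

### Proof of Lemma 4

Fix a threshold $\tau$. Let $s^*$ be the first index with $y_s\ge\tau$, or $m$ if there is none. Call $s$ *good* if $s=s^*$ or $|y_s-\tau|\le\eta$.

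Give every index weight one. In each round, probe a weighted median $s$. If the estimate is below $\tau$, multiply the weights strictly to the right of $s$ by $3/2$. Otherwise do this strictly to the left. Multiply all remaining weights by $1/2$. The total weight never increases.

If $s$ is not good and the probe is accurate, the weight of $s^*$ is multiplied by $3/2$. Run $T=C'\log(m+2)$ rounds with $C'$ a large constant. With probability as close to one as we wish, at most $T/10$ probes are inaccurate. If also at most $T/10$ rounds probed good indices, the final weight of $s^*$ would be at least
$$(3/2)^{0.8T}(1/2)^{0.2T}\ge1.2^T>m+1,$$
which is impossible. So a constant number of randomly chosen rounds includes a good index, again with probability close to one. Put their indices in $Z$.

Do this for every multiple $\tau$ of $\eta$ in $[-C,C]$. If $y_{s'}-y_s>3\eta$, one such $\tau$ lies strictly between $y_s+\eta$ and $y_{s'}-\eta$. Every good index for that threshold lies in $[s,s']$. ∎

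### Proof of Lemma 5

Since $(z-1)^{j_i}f_i\ge0$, the differences of $f_i$ change sign at most $j_i-1$ times. Each $f_i$ therefore has total variation at most $C$.

Call $r=2^s$, with $s\le m$, *quiet* if $r\ge w$ and every $f_i$ varies by at most $\eta$ on $[r,(J+1)r]$. These intervals have bounded overlap, so at most $C/\eta$ scales are not quiet. For a suitable $s_0$ there are thus quiet scales $r\le2^{s_0}$ and $r'\ge2^{m-s_0}$.

At a quiet scale, the binomial expansion of $B_i$ and the identity $Q_1f_i=Q_if_1$ give, with errors at most $C\eta$,
$$B_i(r)\approx(-1)^{j_i}\big(f_i(0)-f_i(r)\big),\qquad f_i(r)\approx\frac{Q_i(1)}{Q_1(1)}f_1(r).$$
Put $D=(f_1(r)-f_1(r'))/Q_1(1)$. Then for every $i$,
$$\big|B_i(r')-B_i(r)-(-1)^{j_i}Q_i(1)D\big|\le C\eta.$$
All increments $B_i(r')-B_i(r)$ are nonnegative, while the coefficients of $D$ take both signs. Hence $|D|\le C\eta$, and every increment is at most $C\eta$. Monotonicity of the $B_i$ completes the proof. ∎

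### Proof of Lemma 6

For bounded $d$, use singletons. Otherwise put $r=\lfloor d^{1-\rho/(2J+1)}/8J\rfloor$. Cover $O_d$ by $O(d/r)$ consecutive blocks $X$ of length $r$, and define
$$h_X=(d/r)^J\sum_{i:\,j_i=J}\Lambda_i(X)\ \ge0.$$
By Lemma 2(a), every inequality of order $J$ has
$$a_i(X)\le h_X\,r\,d^{-J}.\tag{5}$$
The enlarged blocks in that lemma have bounded overlap and lie within $d/8$ of $O_d$. On that region the total slack of order $J$ is at most $Cd^{1-J}$, by Lemma 2(a) applied to intervals of length $\lfloor d/8J\rfloor$. Therefore $\sum_Xh_X\le Cd/r$.

Estimate every $h_X$ within $1$. This takes $O((d/r)^{2J+1}\log(d/r\delta))$ annotations, which is within the stated bound. Adding $2$ to the estimates gives $\hat h_X\in[h_X+1,h_X+3]$.

Cut $X\cap O_d$ into cells of length $\max(1,\lfloor\eta d^{1-\rho}/\hat h_X\rfloor)$, the last one possibly shorter. The number of cells is at most
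$$\sum_X\Big(1+\frac{2r\hat h_X}{\eta d^{1-\rho}}\Big)=O(d^\rho).$$

Let $I\subseteq X$ be a non-singleton cell and $(i,k)\in\Pi$. If $j_i<J$, Lemma 3 bounds the contribution of this pair by
$$C|I|^kd^{-j_i}\le C\eta\,d^{\,k-j_i-\rho k}\le C\eta.$$
If $j_i=J$ and $k\ge2$, then (5) bounds it by
$$|I|^{k-1}\hat h_X\,r\,d^{-J}\le\eta\,d^{\,k-J-\rho\left(k-1+\frac1{2J+1}\right)}\le\eta.$$
In both displays the last step uses $\rho(j_i,k)\le\rho$. The only other pairs have $k=j_i=J=1$. ∎

### Proof of Lemma 7

The inequalities that are not tight hold strictly at $\bar\theta$, so they hold for $\theta$ if $c_0$ is small. For $t\ge1$, the choice of $\alpha$ gives $g_t-g_{t-1}\ge\frac12\alpha\beta^{t-1}(\beta-1)\ge cg_t$. This bounds the coefficients in $\mu_t$ and gives $|\mu_t-\bar\theta|\le Cc_0$. For $t=0$ we have $\mu_0=\theta(0)$.

Since $0\le\mu_t\le1$, the integer $\lfloor g_t\theta(t)\rfloor-\lfloor g_{t-1}\theta(t-1)\rfloor$ lies between zero and the size of stratum $t$. Mark that many items of the stratum correct. Mark the items after the last checkpoint incorrect. ∎

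### Proof of Lemma 8

Let $\omega$ attain the maximum in Definition 4. Write $k_i=k_i(\omega)$ and $\lambda=r/\ell\ge1$. The inequalities $\rho\le\rho(j_i,k_i)$ give
$$\ell^{-k_i}\le n^{-j_i}\quad(j_i<J),\qquad\ell^{-k_i}\le\lambda n^{-J}\quad(j_i=J).\tag{6}$$

*The trend.* Inequalities of the same order have the same sign. Choosing coefficients from degree $J$ downward therefore gives a polynomial $F$ with $\sigma_iF^{(j_i)}\ge1$ on $[0,1]$ for all $i$. The sequence $T(t)=F(t/n)$ satisfies
$$A_iT(t)=Q_i(1)\,n^{-j_i}F^{(j_i)}(t/n)+O(n^{-j_i-1})\ge cn^{-j_i}.\tag{7}$$

*The burst.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Let $\psi(t)=\chi(t/\ell)\operatorname{Re}\omega^t$. The polynomial $A_i(\omega z)$ has a root of multiplicity $k_i$ at $1$, so
$$|A_i\psi(t)|\le C\ell^{-k_i},\qquad A_i\psi(t)=0\ \text{ for }|t|>2\ell.\tag{8}$$

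*The correction.* Let $\sigma$ be the sign of the inequalities of order $J$, and set
$$G(x)=\chi(x)\int_{-\infty}^x\frac{(x-y)^{J-1}}{(J-1)!}\,\lambda e^{-\lambda|y|}\,dy,\qquad\phi(t)=\sigma(r/n)^JG(t/r).$$
The derivatives of $G$ of orders $0,\dots,J-1$ are bounded by $C$. By the Leibniz rule and $\lambda e^{-\lambda/2}\le1$, we also have $|G^{(J)}(x)-\lambda e^{-\lambda|x|}|\le C$ everywhere.

A $j$-th difference is an average of the $j$-th derivative over an interval of length $j$. Also, $e^{-|t|/\ell}$ changes by a factor $1+O(1/\ell)$ across a window, and $\ell\to\infty$. It follows that
$$|A_i\phi|\le C(r/n)^Jr^{-j_i}\le Cn^{-j_i}\quad(j_i<J),$$
$$A_i\phi(t)\ge n^{-J}\big(c\lambda e^{-|t|/\ell}-C\big)\quad(j_i=J).$$

*Combining the parts.* By these bounds, (6) and (8), a small constant $c_1$ makes $\zeta_0=\phi+c_1\psi$ satisfy $A_i\zeta_0\ge-Cn^{-j_i}$ for every $i$. This sequence is bounded and supported in $[-r,r]$. It has $\zeta_0(0)=c_1+o(1)$ and
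$$\sum_t\zeta_0(t)^2\le C\big(r(r/n)^{2J}+\ell\big)\le C\ell.$$

No window meets two translates of $\zeta_0$ whose centers are at least $3r$ apart. By (7), for small $c_2$ the sequence $T+c_2\sum_{s\in S}\zeta_0(\cdot-s)$ has nonnegative slack. Take $u^0=c_3T$ and $\zeta=c_3c_2\zeta_0$, with $c_3$ small enough to meet the bound $c_0$. ∎

### Proof of Lemma 9

*The random list.* Place $M=\Theta(n/r)$ disjoint blocks of length $5r$ in $[n/2,n)$. Note that $\log M=\Theta(\log n)$. Independently leave each block empty with probability $1/2$. Otherwise add to $u^0$ a translate of $\zeta$ centered uniformly among the middle $r$ positions of the block. Realize the result by Lemma 7 and shuffle each stratum uniformly. If $\epsilon$ is below a small constant, an accurate estimate reveals exactly which blocks are empty.

Consider an algorithm with budget $q\le n^2$ that never annotates an item twice. Strata outside the blocks have the same law in all instances, so we treat their labels as internal randomness. Strata inside the blocks have size exponential in $n$. Replacing each answer from such a stratum $t$ by an independent Bernoulli$(\mu_t)$ bit therefore changes the success probability by $o(1)$. We make this replacement. Given the transcript, the blocks are then independent.

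*Information about one block.* For a block $X$, let $L_X$ be the log likelihood ratio of "empty" to "nonempty" for its answers, and let $q_X$ be its number of annotations.

By Lemma 7, a translate centered at $s$ changes the law of an answer from stratum $t$ by Kullback–Leibler divergence at most $C(\zeta(t-s)^2+\zeta(t-1-s)^2)$. Averaged over the $r$ centers, this is at most $C\ell/r$. Jensen's inequality and the chain rule give
$$\mathbb E[L_X\mid X\text{ empty}]\le C(\ell/r)\,\mathbb E[q_X\mid X\text{ empty}].$$
Also $\mathbb E[e^{-L_X}\mid X\text{ empty}]=1$, so the negative part of $L_X$ has conditional mean at most one. Summing over blocks,
$$\mathbb E\sum_{X\text{ empty}}|L_X|\le C(\ell/r)q+M.$$

*Too many blocks remain uncertain.* Suppose $q\le c(r/\ell)M\ln M$ with $c$ small. The last expectation is then at most $M\ln M/1000$. By Markov's inequality, with probability at least $0.9$, at most $M/50$ empty blocks have $|L_X|>\frac12\ln M$. With probability $1-o(1)$, at least $M/3$ blocks are empty.

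So with probability $0.9-o(1)$, the transcript leaves at least $M/4$ blocks with $|L_X|\le\frac12\ln M$. Each of them has posterior probability at least $1/(1+\sqrt M)$ of being empty, and at least the same probability of being nonempty. By independence, any guess is correct on all of them with conditional probability at most
$$\Big(1-\frac1{1+\sqrt M}\Big)^{M/4}=o(1).$$
The algorithm thus succeeds with probability at most $0.1+o(1)$. Hence the cost is $\Omega((r/\ell)M\log M)=\Omega((n/\ell)\log n)$. ∎
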